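# A Short Proof That the Space of Largest Chain Graphs Is Connected

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peña (2007) proved that any two largest chain graphs (LCGs) over the same finite node set are joined by a sequence of LCGs in which each step adds or removes one undirected edge, one directed edge, or the two directed edges of a complex. We give a simpler proof, which needs neither (i) the characterization of LCGs by protected arrows nor (ii) the analysis of how protection survives the removal of an arrow. It rests on one observation, proved here directly: Every arrow of an LCG can be replaced by a descending route made of undirected edges and complex arrows. As in the original work, chain graphs have the Lauritzen-Wermuth-Frydenberg interpretation.

## 1 INTRODUCTION

Many chain graphs (CGs) may represent the same independence model. To count, sample or learn CG models, it is therefore convenient to work with one representative per model, the largest CG (LCG). One then needs local modifications that can take any LCG to any other without leaving the space of LCGs. Theorem 1 in (Peña 2007) shows that adding and removing single edges and complexes is enough. This is what makes the Markov chain (MC) in that work irreducible. Analogous results for essential graphs can be found in (Andersson et al. 1997, Perlman 2000, He et al. 2013). For LCGs, we know of no proof other than the original one.

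That proof has three ingredients. The first is the theorem in (Volf and Studený 1999) that a CG is an LCG iff each of its arrows is protected, i.e. some descending route from its tail to its head contains a complex arrow. The second is a case analysis showing that all the arrows stay protected when a non-complex arrow is removed. This is needed because the arrow removed may lie on the routes that protect other arrows, and these routes must be repaired. The third is the construction of what is left from the empty graph, by adding undirected edges and then complexes.

In this paper, we keep the third ingredient, which is Peña's, and replace the first two with one short lemma. The idea is to use a route with as many arrows as possible. All the arrows in such a route can be taken to be complex arrows, so no route ever needs repair. To prove this we merge two components of the graph. Merging is a standard way of obtaining a larger equivalent CG (Roverato 2005, Studený et al. 2009), but we assume no result about it. The only results that we use are the two in (Frydenberg 1990) on which the notion of LCG is based.

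Section 2 fixes the terminology. Sections 3 and 4 prove the lemma and the theorem, respectively. Section 5 relates the argument to the earlier one.

## 2 PRELIMINARIES

All our graphs are over the same finite set of nodes, with no loops and at most one edge between two nodes. An edge is either a line $X - Y$ or an arrow $X \to Y$. A descending route is a sequence of nodes $X_1, \ldots, X_n$, not necessarily distinct, with $X_i - X_{i+1}$ or $X_i \to X_{i+1}$ for all $i<n$. It is a directed cycle if it contains an arrow and $X_n = X_1$. A CG is a graph without directed cycles. Forbidding repeated nodes in a cycle gives the same notion of CG.

The components of a CG are the maximal sets of nodes connected by lines. Every arrow joins two different components, and no descending route returns to a component that it has left. In particular, the number of arrows in a descending route is bounded.

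A complex is a path $X_1 \to X_2 - \cdots - X_{n-1} \leftarrow X_n$ on $n \geq 3$ distinct nodes that is chordless, i.e. the graph has no other edge between these nodes. Its two arrows are called complex arrows.

Two CGs are equivalent if they represent the same independence model under the Lauritzen-Wermuth-Frydenberg interpretation. By (Frydenberg 1990),

- two CGs are equivalent iff their adjacencies and their complexes coincide, and
- each equivalence class has a unique member whose arrows occur in every member of the class. This member is called the LCG of the class.

Hence, the LCG equivalent to a CG $F$ is obtained from $F$ by turning some non-complex arrows, possibly none, into lines.

## 3 ROUTES OF LINES AND COMPLEX ARROWS

**Lemma 1** *If $X \to Y$ is an arrow of an LCG $G$, then $G$ has a descending route from $X$ to $Y$ whose arrows are all complex arrows.*

**Proof:** Let $\rho$ be a descending route from $X$ to $Y$ in $G$ with as many arrows as possible. Consider any arrow of $\rho$, say from the component $A$ to the component $B$. It suffices to find a complex arrow from $A$ to $B$, because $\rho$ can be diverted through it along lines of $A$ and $B$. Assume that there is none, and obtain $G'$ from $G$ by turning all the arrows from $A$ to $B$ into lines. We show that $G'$ is a CG equivalent to $G$. This is a contradiction, since $G'$ lacks an arrow of the LCG $G$.

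*$G'$ is a CG.* A directed cycle in $G'$ must meet $A \cup B$, since $G$ is a CG. It cannot stay in $A \cup B$, where $G'$ has no arrows. So part of it is a descending route of $G$ that leaves $A \cup B$ and returns to it, using at least two arrows. As $G$ is a CG with an arrow from $A$ to $B$, this route can only go from $A$ to $B$. Diverting $\rho$ through it contradicts the choice of $\rho$.

*$G'$ is equivalent to $G$.* No adjacency and no complex arrow has changed, so we only have to rule out a new complex. Such a complex contains a new line $U - V$ with $U \in A$ and $V \in B$. Follow the complex from $U$ through $V$ until it first leaves $B$, at a node $W$. It does leave $B$, because its last edge is an arrow. The edge by which it leaves is either a new line or that last arrow. In both cases, this edge is an arrow from $W$ into $B$ in $G$. Thus, the chordless path followed is a complex $U \to V - \cdots \leftarrow W$ of $G$. Then $U \to V$ is a complex arrow from $A$ to $B$, contrary to our assumption. □

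## 4 CONNECTING TWO LARGEST CHAIN GRAPHS

**Theorem 1 (Peña 2007)** *Let $G$ and $H$ be LCGs over the same finite node set. Then $G$ can be transformed into $H$ through LCGs only, by steps that each add or remove exactly one line, one arrow, or two arrows that form a complex.*

**Proof:** The steps are reversible, so it suffices to reach any LCG $G$ from the empty graph. To do so, add one at a time

1. the lines of $G$, then
2. the complexes of $G$, and then
3. the remaining arrows of $G$.

Adding a complex means adding whichever of its two arrows are missing, and it is skipped if neither is. Every graph $F$ in this sequence is a subgraph of $G$. Hence $F$ is a CG, and every complex added so far is a complex of $F$. In particular, each step is of the required kind.

Let $L$ be the LCG equivalent to $F$. It keeps the lines and complex arrows of $F$ and, thus, all the edges that $F$ received in stages 1 and 2. If $F$ received an arrow $X \to Y$ in stage 3, then the first two stages are complete, so $L$ contains the route from $X$ to $Y$ given by Lemma 1. This route has an arrow, as $X$ and $Y$ lie in different components of $G$. A line $X - Y$ would close it into a directed cycle, so $L$ keeps $X \to Y$ too. Therefore $F = L$, i.e. $F$ is an LCG. □

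## 5 DISCUSSION

We have proved Theorem 1 of (Peña 2007) in full from the two results of Frydenberg recalled in Section 2. Each step in the theorem is a transition of the MC in Section 4 of that work, so the irreducibility of that MC follows as before. The proof also shows that the order within each of the three stages is immaterial.

Lemma 1 is a sharper form of the necessity half of the characterization in (Volf and Studený 1999), and the directed cycle at the end of Section 4 is the usual reason for the sufficiency half. A reader willing to assume that characterization, as the original proof does, can skip the merging altogether: The arrow of $\rho$ from $A$ to $B$ is protected, and the maximality of $\rho$ forces the complex arrow protecting it to go from $A$ to $B$. What remains is the choice of $\rho$ and the two paragraphs of Section 4, with no case analysis. The two paragraphs on $G'$ are the whole cost of dispensing with the characterization as well.

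## References

Andersson, S. A., Madigan, D. and Perlman, M. D.: A Characterization of Markov Equivalence Classes for Acyclic Digraphs. The Annals of Statistics 25 (1997) 505-541.

Frydenberg, M.: The Chain Graph Markov Property. Scandinavian Journal of Statistics 17 (1990) 333-353.

He, Y., Jia, J. and Yu, B.: Reversible MCMC on Markov Equivalence Classes of Sparse Directed Acyclic Graphs. The Annals of Statistics 41 (2013) 1742-1779.

Peña, J. M.: Approximate Counting of Graphical Models Via MCMC. In Proceedings of the Eleventh International Conference on Artificial Intelligence and Statistics, PMLR 2 (2007) 355-362.

Perlman, M. D.: Graphical Model Search Via Essential Graphs. Technical Report 367, University of Washington (2000).

Roverato, A.: A Unified Approach to the Characterization of Equivalence Classes of DAGs, Chain Graphs with No Flags and Chain Graphs. Scandinavian Journal of Statistics 32 (2005) 295-312.

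Studený, M., Roverato, A. and Štěpánová, Š.: Two Operations of Merging and Splitting Components in a Chain Graph. Kybernetika 45 (2009) 208-248.

Volf, M. and Studený, M.: A Graphical Characterization of the Largest Chain Graphs. International Journal of Approximate Reasoning 20 (1999) 209-236.
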